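\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sH}{\mathsf{H}}

\begin{document}

\title{Pseudoconfiguration-Free Linear\\ Factorizations and Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
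A linear-programming (LP) receiver has only trivial pseudoconfigurations if its factor graph has no cycles. We ask whether hidden variables and redundant constraints can achieve the same effect for systems which have no small cycle-free graph. For linear factorizations over a fixed finite field, with local behaviours of bounded dimension, it is shown that they cannot. A family of linear systems has such factorizations with only trivial pseudoconfigurations (on the observed and hidden variables together) if and only if it has bounded treewidth. The numbers of hidden variables and of constraints are unrestricted. Above the treewidth threshold, a nontrivial pseudoconfiguration occurs on a graph cover whose degree is bounded independently of the block length. As an application, we give planar codes of length $n$ which have optimal LP receivers of size $O(n^3)$, but whose smallest pseudoconfiguration-free linear factorizations have size $2^{\Theta(n^{1/3})}$.
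\end{abstract}

\section{Introduction}

A factor graph for a communication system gives rise to a sum-product (SP) receiver \cite{KFL}. Flanagan \cite{Flanagan}, extending the LP decoder of \cite{FWK}, showed that it also gives rise to a linear-programming (LP) receiver. His framework allows hidden variables and arbitrary local behaviours, and it attributes receiver failure to \emph{pseudoconfigurations}, the valid configurations on finite covers of the graph. These depend on the graph, and one system has many graphs. It is therefore natural to ask which systems have a graph with small local behaviours and no nontrivial pseudoconfigurations. Removing all cycles removes all such pseudoconfigurations, but it is expensive. Codes with cycle-free Tanner graphs are poor \cite{ETV}. With hidden variables, the price of a cycle-free graph is the \emph{treewidth} of the code \cite{Forney,Kashyap09}, and this is unbounded for asymptotically good codes \cite{Kashyap09}.

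Earlier work treats special cases. Vorob'ev \cite{Vorobev} characterized, by an acyclicity condition, when consistent distributions on sets of unconstrained variables always have a joint extension. With constraints, cycles can be harmless. For example, the LP for the $3\times3$ product of single-parity-check codes has only integral vertices \cite{OCI}. For ordinary binary Tanner graphs, with no hidden variables and with checks of any length, the codes which can be freed of pseudocodewords are described by excluded minors \cite{BG}, and they are not asymptotically good \cite{Kashyap08}. The pseudocodeword-free parity-check matrices of codes which have a cycle-free Tanner graph are studied in \cite{Kosit}. The results on Tanner graphs concern single-parity-check constraints. They do not cover general local codes, vector-valued states, or the trellis of a channel with memory.

In this paper the question is answered for linear factorizations over every finite field $GF(q)$. It is shown that if a linear system has a pseudoconfiguration-free linear factorization whose local behaviours have dimension at most $w$, then its treewidth is at most a constant $K(q,w)$. Such a system therefore also has an exact SP receiver with local behaviours of bounded size. If the treewidth is larger, a nontrivial pseudoconfiguration appears on a cover of degree at most $M(q,w)$. The quantitative core of the result is that a $t\times t^2$ grid minor forces $w>t/(8q(q-1))$, which for binary codes is optimal up to a constant factor. It follows that an optimal LP receiver can be very much smaller than any pseudoconfiguration-free linear factorization. The function $K$ is obtained from the matroid grid theorem \cite{GGW}. We prove a polynomial bound on the treewidth only for cycle codes and their duals.

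The proof uses two obstructions, long chordless cycles and complete-graph minors, which are familiar from the cut polytope \cite{BM}. The main step is to show that any linear hidden variables which repair the first obstruction will create the second. That a grid with many crossings has a large complete minor is an idea from graph minor theory \cite{RS}.

\section{Linear Factorizations and their Pseudoconfigurations}
\label{sec:defs}

Fix $\F=GF(q)$, where $q=\rho^{\nu}$ and $\rho$ is prime. A \emph{linear system} is a subspace $\code\subseteq\prod_{i\in\cY}\cA_i$, where $\cY$ indexes the observed variables and each alphabet $\cA_i$ is a finite-dimensional vector space over $\F$. A linear code is the case where every $\cA_i$ equals $\F$.

A \emph{factorization} of $\code$ consists of variables $x_i\in\cA_i$, indexed by a finite set $\cI\supseteq\cY$, and finitely many local behaviours
\[
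\cB_j\subseteq\prod_{i\in\cI_j}\cA_i \qquad (j\in\cL),
\]
where the sets $\cI_j$ cover $\cI$. The global behaviour $\cB$ is the set of configurations which satisfy every local behaviour, and its projection onto $\cY$ must equal $\code$. In \cite{Flanagan} this projection is required to be injective. Our constructions have that property, and our lower bounds do not need it.

The \emph{size} of a factorization is $\sum_j|\cB_j|$. The factorization is \emph{linear} if all alphabets are vector spaces over $\F$ and all $\cB_j$ are subspaces. Its \emph{width} is then $\max_j\dim\cB_j$. The \emph{treewidth} $\kappa(\code)$ is the least width of a linear factorization whose factor graph has no cycles.

The LP receiver optimizes a linear function of the observed marginals over a polytope $\cQ$. A point $(\bar g,p)\in\cQ$ consists of probability distributions $g_i$ on $\cA_i$ and $p_j$ on $\cB_j$ such that
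\[
g_i^{(\alpha)}=\sum_{b\in\cB_j,\;b_i=\alpha}p_{j,b}
\qquad (j\in\cL,\ i\in\cI_j,\ \alpha\in\cA_i).
\]
A \emph{pseudoconfiguration of degree $M$} is a valid configuration on an $M$-fold cover of the factor graph. Its normalized vector $\bar g$ lists the empirical distribution of the $M$ copies of each variable. By \cite[Theorem VI.1]{Flanagan} and its proof, these vectors are exactly those arising from rational points of $\cQ$, and the degree may be taken to be the lowest common denominator of the $p_{j,b}$.

\begin{definition}
A pseudoconfiguration is \emph{trivial} if some probability distribution on $\cB$ has the marginals $g_i$, $i\in\cI$. A factorization is \emph{pseudoconfiguration-free} if all of its pseudoconfigurations are trivial.
\end{definition}

Equivalently, the value of the LP is exact whichever variables carry costs. For a Tanner graph, the condition says that the fundamental polytope equals the codeword polytope. It holds whenever all vertices of $\cQ$ are integral, but we impose no integrality on $p$. It also holds for cycle-free graphs, since a cover of a forest consists of disjoint copies of that forest.

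Since the number of hidden variables is unrestricted, some hypothesis such as linearity is needed.

\begin{proposition}\label{prop:nonlinear}
Every system has a pseudoconfiguration-free factorization, in general nonlinear and of exponential size, in which each local behaviour has at most $\max\{3,\max_{i\in\cY}|\cA_i|\}$ elements.
\end{proposition}
\begin{IEEEproof}
Introduce a hidden bit $y_c$ for each $c\in\code$. The behaviour $\{000,011,101\}$ expresses integer addition of two bits. For each $i\in\cY$ and each value $\alpha$ taken by $c_i$, use a chain of these behaviours to form the bit $y_{i,\alpha}=\sum_{c:\,c_i=\alpha}y_c$. One further behaviour for each $i$ states that $(y_{i,\alpha})_\alpha$ is the indicator vector of $x_i$. These are linear equations over $\mathbb{R}$, so the marginals of any point of $\cQ$ also satisfy them. Hence the means of the $y_c$ form a probability distribution on $\code$, and this distribution produces all the other marginals.
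\end{IEEEproof}

\section{Locally Consistent Marginals and Induced Minors}

In this section we replace the factor graph by a set of vectors. Let $W$ be a finite-dimensional vector space over $\F$ with dual $W^*$. Throughout, $E\subseteq W$ denotes a set which contains $0$ and is closed under scalar multiplication.

\begin{definition}
Let $\gamma=(\gamma_e)_{e\in E}$ be a family of probability distributions on $\F$. A random element $x$ of $W^*$ \emph{realizes} $\gamma$ on $A\subseteq E$ if $x(e)$ has distribution $\gamma_e$ for every $e\in A$. For an integer $w\ge1$, the family is \emph{$w$-consistent} if it can be realized on $E\cap V$ for each subspace $V$ of dimension at most $w$. The set $E$ is \emph{$w$-exact} if every $w$-consistent family can be realized on $E$.
\end{definition}

Let $N\subseteq X\subseteq W$ be subspaces, with $N$ spanned by elements of $E$. The image $E'$ of $E\cap X$ in $X/N$ is an \emph{induced minor} of $E$, of dimension $\dim(X/N)$; compare \cite{DO}. Note that individual elements of $E\cap X$ may not be deleted.

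\begin{proposition}\label{prop:lift}
Every induced minor of a $w$-exact set is $w$-exact.
\end{proposition}
\begin{IEEEproof}
Let $\gamma'$ be a $w$-consistent family on $E'$. For $e\in E$ define
\begin{equation}\label{eq:lift}
\gamma_e=\begin{cases}
\gamma'_{e+N} & \text{if } e\in X,\\
\text{uniform on }\F & \text{otherwise.}
\end{cases}
\end{equation}
Let $\dim V\le w$. The image $V'$ of $V\cap X$ in $X/N$ has dimension at most $w$, so some random $x'\in(X/N)^*$ realizes $\gamma'$ on $E'\cap V'$. Regard $x'$ as a functional on $X$, and let $x$ be a uniformly random extension of it to $W$. For $e\notin X$ the value $x(e)$ is uniform, so $x$ realizes $\gamma$ on $E\cap V$. Thus $\gamma$ is $w$-consistent.

Now suppose that some $x$ realizes $\gamma$ on all of $E$. Since $\gamma'_0$ is the point mass at $0$, almost surely $x$ vanishes on $E\cap N$, and hence on $N$. Its restriction to $X$ then realizes $\gamma'$ on $E'$.
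\end{IEEEproof}

Given a linear factorization, take $W=\cB^*$, so that $W^*=\cB$. Let $U_i\subseteq W$ be the space of functionals which depend only on $x_i$, and put
\[
E_{\cI}=\bigcup_{i\in\cI}U_i,\qquad E_{\cY}=\bigcup_{i\in\cY}U_i .
\]
Since $\cB$ projects onto $\code$, the span of $E_{\cY}$ is a copy of $\code^*$. The vector matroid $\cM(\code)$ on $E_{\cY}$ therefore depends only on the system. For a code it is the matroid of a generator matrix, up to loops and parallel elements.

\begin{proposition}\label{prop:cover}
For all $q,w,d$ there is an integer $M_0$ with the following property. If a linear factorization has width at most $w$, and $E_{\cI}$ has an induced minor of dimension $d$ which is not $w$-exact, then there is a nontrivial pseudoconfiguration of degree at most $M_0$.
\end{proposition}
\begin{IEEEproof}
Let $E'\subseteq W'=X/N$ be the induced minor. Consider tuples $(\mu_{V'})$ of distributions on $(W')^*$, indexed by the subspaces $V'$ of dimension at most $w$, such that $\mu_{V'}$ and $\mu_{V''}$ give the same distribution to each element of $E'\cap V'\cap V''$. These tuples form a rational polytope, which maps linearly onto the set of $w$-consistent families. The realizable families form a convex set, so some vertex maps to a family $\gamma'$ which cannot be realized on $E'$. Up to isomorphism there are finitely many pairs $(W',E')$ of dimension $d$. Hence the coordinates of this vertex have a common denominator $D$ depending only on $q,w,d$.

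Define $\gamma$ on $E_{\cI}$ by (\ref{eq:lift}). By the preceding proof, $\gamma$ cannot be realized on $E_{\cI}$. The space $V_j=\sum_{i\in\cI_j}U_i$ is dual to the projection of $\cB$ into $\cB_j$, so $\dim V_j\le w$. Using the distributions $\mu_{V'}$, the preceding proof constructs a random $x\in\cB$ which realizes $\gamma$ on $E_{\cI}\cap V_j$. Let $p_j$ be the distribution of $(x_i)_{i\in\cI_j}$. Given $x'$, the restriction of $x$ to $V_j$ is uniform on an affine space whose size divides $q^w$. So every $p_{j,b}$ is a multiple of $1/(Dq^w)$.

By Fourier inversion, a distribution on $\cA_i$ is determined by the distributions of all linear functionals. Hence the marginal $g_i$ of $p_j$ is determined by $(\gamma_e)_{e\in U_i}$, and does not depend on $j$. We obtain a point of $\cQ$, and so a pseudoconfiguration of degree at most $M_0=Dq^w$. It is nontrivial, since a distribution on $\cB$ with marginals $g_i$ would realize $\gamma$ on $E_{\cI}$.
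\end{IEEEproof}

\section{Complete Graphs and Long Cycles}

Let $\Gamma$ be a connected graph. We say that $E\subseteq W$ \emph{contains} $\Gamma$ if $W$ can be identified with the space of formal linear combinations of vertices having coefficient sum zero, in such a way that $u-v\in E$ for every edge $uv$. The set $E$ may have any number of other elements. These will represent the hidden variables, over which we have no control.

If $E$ contains $\Gamma$, then factoring out the span of a set of edges gives an induced minor which contains the contracted graph. In each vector, the coefficients of merged vertices are added.

Fix $w\ge1$. Let $h$ be the least power of $\rho$ which exceeds $(\rho-1)\nu w$, and put
\begin{equation}\label{eq:params}
s=2h-1,\qquad \ell=q(w+1)+1 .
\end{equation}

We use Olson's theorem \cite{Olson}: if $n_1,\dots,n_m$ are powers of one prime, then every sequence of at least $1+\sum_k(n_k-1)$ elements of $\mathbb{Z}_{n_1}\times\dots\times\mathbb{Z}_{n_m}$ has a nonempty subsequence with sum zero. Adding a cyclic factor to control the length of the subsequence is a standard device in zero-sum theory.

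\begin{proposition}\label{prop:clique}
If $E$ contains the complete graph $K_{s+1}$, then $E$ is not $w$-exact.
\end{proposition}
\begin{IEEEproof}
Call the vertices $v_0,\dots,v_s$, and identify $x\in W^*$ with the vector in $\F^s$ whose entries are $x(v_k-v_0)$. Let $\cZ$ be the set of vectors in $\{0,1\}^s$ with exactly $h$ ones. Since $h\ge2$, we have $|\cZ|\ge3$.

First, if $\dim V\le w$, then some $z\in\cZ$ vanishes on $V$. To see this, let $y_k\in V^*$ be the restriction to $V$ of the $k$th unit vector, and consider the $s$ elements $(1,y_k)$ of the group $\mathbb{Z}_h\times V^*$. The group $V^*$ is a product of at most $\nu w$ copies of $\mathbb{Z}_\rho$, and $s\ge h+(\rho-1)\nu w$. So a nonempty subsequence has sum zero. Its length is a multiple of $h$ and is less than $2h$. Its indicator vector is the required $z$.

Let $\gamma_e$ be the image under $x\mapsto x(e)$ of the signed measure
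\begin{equation}\label{eq:signed}
\frac{1}{|\cZ|-1}\Big(\sum_{z\in\cZ}\delta_z-\delta_0\Big),
\end{equation}
where $\delta$ denotes a point mass. If $z\in\cZ$ vanishes on $V$, then $\delta_z$ and $\delta_0$ cancel on $V$. The uniform distribution on $\cZ\setminus\{z\}$ therefore realizes $\gamma$ on $E\cap V$. In particular each $\gamma_e$ is a probability distribution, and $\gamma$ is $w$-consistent.

Suppose that $x$ realizes $\gamma$ on $E$. Then $x\in\{0,1\}^s$ almost surely. Let $c(x)$ count the edges $uv$ of $K_{s+1}=K_{2h}$ with $x(u-v)\ne0$. If $x$ has $m$ ones, then $c(x)=m(2h-m)\le h^2$. But the expectation of $c(x)$ is determined by $\gamma$, and by (\ref{eq:signed}) it equals $h^2|\cZ|/(|\cZ|-1)>h^2$. This is a contradiction.
\end{IEEEproof}

The next proposition shows that in a $w$-exact set, every long cycle can be contracted to a four-cycle with a diagonal.

\begin{proposition}\label{prop:cycle}
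Let $E$ be $w$-exact. Let $e_1,\dots,e_\ell\in E$ have rank $\ell-1$ and sum zero. Then there are an element $a=\sum_k\sigma_ke_k$ of $E$ and indices $k_1<k_2<k_3<k_4$ such that
\begin{equation}\label{eq:pattern}
\sigma_{k_1}=\sigma_{k_2}\ne\sigma_{k_3}=\sigma_{k_4}
\ \text{ or }\
\sigma_{k_2}=\sigma_{k_3}\ne\sigma_{k_4}=\sigma_{k_1}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
By Proposition \ref{prop:lift} we may assume that the $e_k$ span $W$. Suppose that the conclusion fails, and let $a=\sum_k\sigma_ke_k\in E$. Since $\ell>2q$, some value $\alpha$ occurs at least three times among the $\sigma_k$. If another value occurred twice, those two positions would divide the cyclically ordered indices into two arcs. One arc would contain two occurrences of $\alpha$, giving (\ref{eq:pattern}). So every other value occurs at most once.

Subtracting $\alpha\sum_ke_k=0$, we see that each $a\in E$ has a coefficient vector $\sigma(a)\in\F^\ell$ with at most $q-1$ nonzero entries. Fix one such vector for each $a$, taking $\sigma(e_k)$ to be the $k$th unit vector. Let $\phi(a)$ be the first entry of $\sigma(a)$, and let $\gamma_a$ be the point mass at $\phi(a)$.

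Let $\dim V\le w$, and let $a_1,\dots,a_m$ be a maximal independent subset of $E\cap V$. If $a=\sum_rc_ra_r\in E\cap V$, then $\sigma(a)-\sum_rc_r\sigma(a_r)$ is a linear relation among the $e_k$, and so is a constant vector. It has at most $(q-1)(w+1)<\ell$ nonzero entries, so it is zero. Hence $\phi$ agrees on $E\cap V$ with a linear functional, and $\gamma$ is $w$-consistent. However, $\sum_k\phi(e_k)=1$ while $\sum_ke_k=0$. So $\gamma$ cannot be realized on $E$, a contradiction.
\end{IEEEproof}

\section{Pseudoconfigurations and Treewidth}

\subsection{Grid Minors}

\begin{proposition}\label{prop:grid}
If $E$ contains the grid with $4s$ rows and $(\ell+1)s$ columns, then $E$ is not $w$-exact.
\end{proposition}
\begin{IEEEproof}
Suppose that $E$ is $w$-exact. By Proposition \ref{prop:lift}, it remains so after each of the contractions below. Partition the vertices into an $s\times s$ array of cells. Within a cell, write the vertices as $(r,c)$, with row $0\le r\le3$ and column $0\le c\le\ell$.

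In every cell, contract the path which runs from $(2,0)$ up to $(0,0)$, along row $0$, and down to $(2,\ell)$. The edges $e_k=(2,k)-(2,k-1)$, $1\le k\le\ell$, now form a cycle. Apply Proposition \ref{prop:cycle} to each of these cycles. For each cell we obtain an element $a$ and indices $k_1<k_2<k_3<k_4$. Partition the cell into five connected sets:
\begin{itemize}
\item $\sT$: the contracted path, and the vertices $(2,c)$ with $c<k_1$ or $c\ge k_4$;
\item $\sL$: the vertices $(2,c)$ with $k_1\le c<k_2$, and $(3,c)$ with $c<k_2$;
\item $\sB$: the vertices $(2,c)$ and $(3,c)$ with $k_2\le c<k_3$;
\item $\sR$: the vertices $(2,c)$ with $k_3\le c<k_4$, and $(3,c)$ with $c\ge k_3$;
\item $\sH$: the vertices $(1,c)$ with $0<c<\ell$.
\end{itemize}
For example, $\ell=9$ and $(k_1,\dots,k_4)=(2,4,6,8)$ give
\[
\begin{array}{cccccccccc}
\sT&\sT&\sT&\sT&\sT&\sT&\sT&\sT&\sT&\sT\\
\sT&\sH&\sH&\sH&\sH&\sH&\sH&\sH&\sH&\sT\\
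\sT&\sT&\sL&\sL&\sB&\sB&\sR&\sR&\sT&\sT\\
\sL&\sL&\sL&\sL&\sB&\sB&\sR&\sR&\sR&\sR
\end{array}
\]
Contract each set to a single vertex. Then $e_{k_1},\dots,e_{k_4}$ become
\[
\sL-\sT,\qquad \sB-\sL,\qquad \sR-\sB,\qquad \sT-\sR ,
\]
and the other $e_k$ vanish. The vertex $\sH$ is adjacent to each of $\sT,\sL,\sB,\sR$.

In the first case of (\ref{eq:pattern}), $a$ becomes a nonzero multiple of $\sB-\sT$, and we contract the edge $\sH\sL$ to obtain an edge $\sL\sR$. In the second case, $a$ becomes a nonzero multiple of $\sR-\sL$, and we contract $\sH\sT$ to obtain an edge $\sT\sB$. In either case the induced minor has both $\sB-\sT$ and $\sR-\sL$ as elements, so we may regard both diagonals as edges.

Now contract both diagonals in every cell. Also contract an edge from each $\sR$ to the $\sL$ of the next cell on the right, and an edge from each $\sB$ to the $\sT$ of the next cell below. There remain one vertex for each row of cells and one for each column of cells. The edges $\sL\sT$ join every row vertex to every column vertex, giving $K_{s,s}$. Contracting $s-1$ disjoint edges gives $K_{s+1}$, which contradicts Proposition \ref{prop:clique}.
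\end{IEEEproof}

We say that $\code$ \emph{has a grid as a minor} if the cycle matroid of that grid is a minor of $\cM(\code)$.

\begin{theorem}\label{thm:grid}
For all $q$ and $w\ge1$ there is an integer $M(q,w)$ with the following property. Suppose that a linear system over $GF(q)$ has the $t\times t^2$ grid as a minor, where
\[
t\ge8q(q-1)w .
\]
Then each of its linear factorizations of width at most $w$ has a nontrivial pseudoconfiguration of degree at most $M(q,w)$.
\end{theorem}
\begin{IEEEproof}
We have $h\le\rho(\rho-1)\nu w\le q(q-1)w$. By (\ref{eq:params}), $4s\le t$ and $\ell+1\le3qw\le t$. So the system has the grid $\Gamma$ of Proposition \ref{prop:grid} as a minor.

Take any linear factorization of width at most $w$, and recall that $E_{\cY}\subseteq E_{\cI}$. Let $N$ be the span of the elements of $E_{\cY}$ which are contracted in forming the minor. Let $X$ be the span of $N$ and the elements which are retained. A graphic matroid has a unique representation over $\F$, up to a change of basis and scaling of the vectors \cite[Section 6.6]{Oxley}. Hence the image of $E_{\cI}\cap X$ in $X/N$ contains $\Gamma$. By Proposition \ref{prop:grid} this induced minor is not $w$-exact. Its dimension is $4s^2(\ell+1)-1$, which depends only on $q$ and $w$. Proposition \ref{prop:cover} completes the proof.
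\end{IEEEproof}

\subsection{Cycle-Free Factorizations}

A \emph{branch decomposition} of $\cM(\code)$ is a tree whose internal nodes have degree three and whose leaves are labelled bijectively by $E_{\cY}$. For an edge $\epsilon$, let $Z_\epsilon$ be the intersection of the spans of the labels on its two sides. The \emph{branch-width} is the least value of $1+\max_\epsilon\dim Z_\epsilon$ over all such trees. The following construction is standard for codes \cite{Forney}. We include it because our observed symbols may be vectors.

\begin{proposition}\label{prop:tree}
If $\code\ne\{0\}$ and $\cM(\code)$ has branch-width at most $b$, then $\code$ has a cycle-free linear factorization of width at most $3b$, with at most $2|E_{\cY}|$ local behaviours.
\end{proposition}
\begin{IEEEproof}
For an internal node $\tau$, let $W_\tau$ be the sum of the three incident spaces $Z_\epsilon$. For a leaf, let $W_\tau$ be the span of its label. Then $\dim W_\tau\le3b$. The spaces $W_\tau$ on either side of an edge $\epsilon$ lie in the span of the labels on that side. So their sums over the two sides meet exactly in $Z_\epsilon$.

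Suppose that functionals $y_\tau\in W_\tau^*$ are given, and that for each edge $\epsilon$ those at its ends agree on $Z_\epsilon$. Growing a subtree one node at a time shows that they have a unique common extension to $\sum_\tau W_\tau=\code^*$. They therefore come from a unique element of $\code$.

Next, each $U_i$ with $i\in\cY$ lies in some $W_\tau$. Indeed, a vector space is not the union of two proper subspaces. So for each edge, $U_i$ lies in the span of the labels on one side. Direct the edge towards such a side, and let $\tau$ be a node with no outgoing edge. An element of $U_i$ either labels $\tau$, or labels a leaf beyond an edge $\epsilon$ at $\tau$. In the latter case it lies in both spans, and hence in $Z_\epsilon\subseteq W_\tau$.

Attach each observed variable to one such node, and place a hidden variable with alphabet $Z_\epsilon^*$ on each edge. The local behaviour at $\tau$ consists of the tuples of values which the elements of $W_\tau^*$ induce on the incident variables. This is the required factorization.
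\end{IEEEproof}

\subsection{Equivalence with Bounded Treewidth}

The grid theorem of Geelen, Gerards and Whittle \cite{GGW} states that for all $q$ and $\theta$ there is an integer $b(q,\theta)$ such that every $GF(q)$-representable matroid of branch-width greater than $b(q,\theta)$ has the cycle matroid of the $\theta\times\theta$ grid as a minor.

\begin{theorem}\label{thm:main}
For all $q$ and $w\ge1$ there is an integer $K(q,w)$ with the following property. If $\code$ is a linear system over $GF(q)$ and $\kappa(\code)>K(q,w)$, then every linear factorization of $\code$ of width at most $w$ has a nontrivial pseudoconfiguration of degree at most $M(q,w)$.

Consequently, a family of linear systems over $GF(q)$ has pseudoconfiguration-free linear factorizations of bounded width if and only if it has bounded treewidth.
\end{theorem}
\begin{IEEEproof}
Put $t=8q(q-1)w$ and $K(q,w)=3b(q,t^2)$. If $\kappa(\code)>K(q,w)$, then by Proposition \ref{prop:tree} the branch-width of $\cM(\code)$ exceeds $b(q,t^2)$. So $\code$ has the $t\times t^2$ grid as a minor, and Theorem \ref{thm:grid} applies. This proves the first statement and one direction of the second. The other direction holds because cycle-free factorizations are pseudoconfiguration-free.
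\end{IEEEproof}

The theorem bounds the treewidth of the system, not that of its factor graph. For example, equality constraints on the edges of any connected graph give a pseudoconfiguration-free factorization of a repetition code.

Theorem \ref{thm:grid} also applies when the width grows with the block length.

\begin{corollary}\label{cor:dichotomy}
Let a family of linear codes over $GF(q)$ be closed under puncturing and shortening. Then one of the following holds.
\begin{enumerate}
\item Every code of length $n$ in the family has a cycle-free linear factorization of size $O(n)$.
\item For infinitely many $n$, the family contains a code of length $n$ whose pseudoconfiguration-free linear factorizations all have size $2^{\Omega(n^{1/3})}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
If the branch-width is bounded, apply Proposition \ref{prop:tree}, noting that $|E_{\cY}|\le qn$. Otherwise, since puncturing and shortening correspond to deletion and contraction, the grid theorem gives for every $t$ a code in the family whose matroid is that of the $t\times t^2$ grid. Its length is less than $2t^3$. By Theorem \ref{thm:grid}, any pseudoconfiguration-free linear factorization of it has a local behaviour of dimension greater than $t/(8q(q-1))$.
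\end{IEEEproof}

\begin{corollary}\label{cor:cyclecodes}
Let $\code$ be the cycle code of a graph over $GF(q)$, or the dual of such a code. If $\code$ has a pseudoconfiguration-free linear factorization of width $w\ge1$, then $\kappa(\code)\le(qw)^{O(1)}$.
\end{corollary}
\begin{IEEEproof}
Put $t=8q(q-1)w$. The square grid of side $t^2+1$ and its planar dual both have the $t\times t^2$ grid as a subgraph. By Theorem \ref{thm:grid}, the underlying graph cannot have this square grid as a minor. A graph with no $\theta\times\theta$ grid minor has treewidth, and hence branch-width, at most $\theta^{O(1)}$ \cite{CC}. The same bound holds for its cycle matroid and for the dual matroid. Now apply Proposition \ref{prop:tree}.
\end{IEEEproof}

We do not know whether a polynomial bound holds for all linear systems. Nor do we know whether Corollary \ref{cor:dichotomy} extends to nonlinear factorizations.

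\section{Example Application: Planar Codes and Joint Equalization}

We first show that an optimal LP receiver can be far smaller than a pseudoconfiguration-free one, when both use linear factorizations. For $t\ge2$, place a bit on each vertex of the $t\times t^2$ grid, and transmit for each edge the sum modulo $2$ of the bits at its ends. This defines a binary code $\code_t$ of length $n=2t^3-t^2-t$, whose codewords are the cuts of the grid. The first part of the next theorem is a restatement of Barahona's formulation of the planar cut polytope \cite{Barahona}.

\begin{theorem}\label{thm:example}
The code $\code_t$ has a linear factorization of width $2$ and size $O(n^3)$ whose LP receiver outputs the optimum configuration whenever that configuration is unique. However, the least width of a pseudoconfiguration-free linear factorization of $\code_t$ lies between $t/16$ and $t$, and the least size is $2^{\Theta(n^{1/3})}$.
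\end{theorem}
\begin{IEEEproof}
Introduce a bit for every pair of vertices, observed if the pair is an edge and hidden otherwise. Impose a parity check on the three pairs in every triple of vertices. The valid configurations are the cuts of the complete graph. Since the grid is connected, they project bijectively onto $\code_t$.

Triangulating any cycle of the grid from one of its vertices gives a cycle-free part of the factor graph. So at any point of $\cQ$, the marginals on that cycle come from a distribution on words of even weight. For a planar graph, a vector in the unit cube with this property for every cycle is a convex combination of cuts \cite{BM}. Hence the observed part of the LP optimum is the optimum codeword. Two integral bits in a check force the third bit, and the local distribution, to be integral. By connectivity the entire solution is integral.

The lower bound on the width is Theorem \ref{thm:grid} with $q=2$. For the upper bound, number the vertices column by column, so that the ends of each edge differ by at most $t$. For each window of $t+1$ consecutive vertices, take a local behaviour which records their bits up to a common complement. This has dimension $t$. Consecutive windows share a hidden variable which records their $t$ common bits up to a common complement. Attach each observed bit to one window containing both ends of its edge. This factorization is linear and cycle-free, and has size at most $t^32^t$.
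\end{IEEEproof}

Finally, consider the joint equalization and decoding system of \cite[Section VII]{Flanagan}, with channel memory $L\ge1$. Its observed variables are the trellis edges $(c_i,c_{i-1},\dots,c_{i-L})\in GF(2)^{L+1}$. It is thus a linear system over $GF(2)$ whatever the channel taps, since these enter only the cost function, and Theorem \ref{thm:main} applies to it.

For instance, let a $t\times t^2$ array of information bits be sent twice, first row by row and then column by column. This is a repetition code with a block interleaver. The code alone has treewidth $1$, and the channel alone has a trellis of width $L+1$. But the functionals $c_i+c_{i-1}$ lie in $E_{\cY}$, and they include every edge of the $t\times t^2$ grid. By Theorem \ref{thm:grid}, every pseudoconfiguration-free linear factorization of the joint system has a local behaviour with more than $2^{t/16}$ elements.

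\end{document}
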